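# Short Proofs of the Time Bounds for Scheduling Routes with General Time Window Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ibaraki et al. (2005) showed that, for nonnegative, lower semicontinuous, piecewise linear time penalties, the optimal start times on a fixed route with $n_k$ customers and $\delta_k$ linear pieces can be found in $O(n_k\delta_k)$ time. We give a short proof that computes with numbers instead of functions. A rounding argument confines the shifted start times to at most $\delta_k$ values, and a table then solves the problem. We also prove the companion result that, after preprocessing, the neighboring solutions enumerated by their local search can be evaluated, in a suitable order, in time linear in the number of pieces on the routes involved. Here we keep their scheme and derive its essential step from one observation: the pieces of a running minimum are the preimages of the original pieces under a monotone map. Neither convexity nor continuity is assumed.

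**Keywords:** dynamic programming, general time window constraints, isotonic regression, local search, rounding, vehicle routing problem.

## Introduction

In the *vehicle routing problem with general time windows* (VRPGTW), each customer charges a penalty that depends on when its service starts. The penalties are nonnegative, lower semicontinuous and piecewise linear, but may be non-convex and discontinuous. Since vehicles may wait, even evaluating one route is an optimization problem. Vidal et al. (2015) survey such timing problems, and Sourd (2005) treats a related model by dynamic programming.

Let $n_k$ be the number of customers on route $k$, and $\delta_k$ the total number of pieces of the penalties on it. The main result of Ibaraki et al. (2005), which they do not state as a numbered theorem, is that optimal start times can be found in $O(n_k\delta_k)$ time. They add that, with stored data and a suitable search order, each neighboring solution enumerated by their local search can be evaluated in $O(\sum_{k\in M'}\delta_k)$ time, where $M'$ is the set of changed routes. The purpose of this paper is to prove both bounds more simply.

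Their algorithm passes a piecewise linear function along the route, alternately adding a penalty and taking a running minimum. Both bounds rest on this function having $O(\delta_k)$ pieces, which they state without proof. A proof is needed, because a running minimum creates new breakpoints. The simplest complete argument we know is that of Kolmogorov, Pock and Rolinek (2016, Section 3.2), given for total variation problems. It searches ahead for each new breakpoint and charges it to a deleted one. It assumes continuity, and with jumps the number of breakpoints can actually increase (see Section 3.1).

Our proof of the first bound avoids this issue altogether. It builds no value functions, intersects no lines and needs no count of created breakpoints. It also yields the existence of an optimal schedule. For the second bound we retain the forward and backward functions of Ibaraki et al. and their idea of ordering the search. There the simplification is confined to the running minimum, which we handle without charging, look-ahead or a separate case for jumps.

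The ingredients of the first proof have precedents. For absolute deviation penalties the problem is isotonic median regression, where optimal values can be chosen among the data (see, e.g., Stout 2013). The shift and the table of Section 2 are folklore in that case. Rounding all variables with one threshold is a standard technique (Bertsimas, Teo and Vohra 1999), and Bach (2017) combines a common threshold with grids to solve non-convex isotonic problems approximately. We claim no novelty for these devices. What we show is that together they prove the general, discontinuous case exactly. We have not seen the preimage argument of Section 3.1 elsewhere.

## 1 Problem

In this section, we fix the notation and state the two results. Vertex $0$ is the depot and $1,\dots,n$ are the customers. Let $\tau_{ij}\ge 0$ be the service time at $i$ plus the travel time from $i$ to $j$.

Each vertex $i$ has a penalty $p_i:\mathbb R\to[0,\infty)$ with $\delta^{(i)}$ linear pieces. Thus $p_i$ has fewer than $\delta^{(i)}$ breakpoints and is linear (i.e., affine) on each of the remaining open intervals. The input gives the breakpoints in increasing order, the values at them and the linear formulas. As in Ibaraki et al. (2005), we assume lower semicontinuity:

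$$p_i(t)\le\min\{p_i(t-),\,p_i(t+)\}. \tag{1}$$

Arithmetic operations and comparisons take unit time.

A route $\sigma_k$ visits $\sigma_k(0),\dots,\sigma_k(N)$, where $N=n_k+1$ and $\sigma_k(0)=\sigma_k(N)=0$. Its optimal time penalty $p^*(\sigma_k)$ is the value of

$$\begin{array}{ll}
\text{minimize} & \sum_{h=1}^{N}p_{\sigma_k(h)}(s_h)\\[2pt]
\text{subject to} & s_0=0,\qquad s_h\ge s_{h-1}+\tau_{\sigma_k(h-1),\sigma_k(h)}\quad(1\le h\le N).
\end{array}\tag{2}$$

Let $\delta_k=\sum_{h=1}^N\delta^{(\sigma_k(h))}$ and $\delta=\sum_k\delta_k$. For an empty route, read $n_k$ as $1$ in the bounds below.

**Theorem 1.1** Under the above assumptions, problem (2) has an optimal solution, and one can be computed in $O(n_k\delta_k)$ time.

To describe the neighborhoods, we write routes as concatenations. A *head* $P$ is the depot followed by zero or more customers, and a *tail* $Q$ is zero or more customers followed by the depot. The letters $S$ and $T$ denote paths of customers, and $S^{\rm R}$ is $S$ reversed.

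- A *2-opt\** move replaces routes $PQ$ and $P'Q'$ by $PQ'$ and $P'Q$.
- A *cross exchange* replaces $PSQ$ and $P'S'Q'$ by $PS'Q$ and $P'SQ'$, where $|S|,|S'|\le L^{\rm cross}$.
- A forward *intra-route* move replaces $PSTQ$ by $PTSQ$ (normal) or $PTS^{\rm R}Q$ (reverse), where $1\le|S|\le L^{\rm intra}_{\rm path}$ and $1\le|T|\le L^{\rm intra}_{\rm ins}$. Reverse moves also satisfy $|S|+|T|\le L^{\rm intra}_{\rm ins}+1$, which is the range enumerated in Figure 9 of Ibaraki et al. (2005). Backward moves are the mirror images.

The cyclic exchange neighborhood is searched through an *improvement graph*. An arc of this graph requires $p^*(PSQ)$ and $p^*(PS^{\rm R}Q)$, where $P$ and $Q$ come from one route and $S$ is a path of at most $L^{\rm cyclic}$ customers from another.

**Theorem 1.2** Under the same assumptions, each route $k$ can be preprocessed separately in $O(n_k\delta_k)$ time so that the following holds. The moves listed above, and the arcs of the improvement graph, can be scanned in an order in which the optimal time penalties for each are obtained in $O(\sum_{k\in M'}\delta_k)$ time. Here $M'$ is the set of routes involved. The total space is $O(n\delta)$.

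## 2 Optimal start times on a fixed route

In this section, we prove Theorem 1.1.

### 2.1 Rounding to the breakpoints

Let $\omega_h=\sum_{l=1}^h\tau_{\sigma_k(l-1),\sigma_k(l)}$, and substitute $x_h=s_h-\omega_h$ and $g_h(x)=p_{\sigma_k(h)}(x+\omega_h)$. Then (2) becomes

$$\text{minimize }\ \sum_{h=1}^N g_h(x_h)\quad\text{subject to }\ 0\le x_1\le\dots\le x_N. \tag{3}$$

Let the *grid* $0=z_1<\dots<z_K$ consist of $0$ and the positive breakpoints of all the $g_h$. Then $K\le\delta_k$.

**Lemma 2.1** For every feasible solution of (3), there is a feasible solution on the grid whose cost is no larger.

**Proof:** Draw one number $\theta$ uniformly from $[0,1)$. Round $x=(1-\lambda)z_j+\lambda z_{j+1}$, where $0\le\lambda<1$, to $R(x)=z_{j+1}$ if $\lambda>\theta$, and to $R(x)=z_j$ otherwise. Round every $x\ge z_K$ to $z_K$. The map $R$ is nondecreasing, so applying it to all coordinates preserves feasibility.

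Grid points do not move. For $z_j<x<z_{j+1}$, condition (1) and linearity give

$$\mathbb E\,g_h(R(x))\le(1-\lambda)\,g_h(z_j+)+\lambda\,g_h(z_{j+1}-)=g_h(x).$$

For $x>z_K$ we have $g_h(z_K)\le g_h(z_K+)\le g_h(x)$, since a nonnegative linear function on $(z_K,\infty)$ cannot decrease. Hence the expected cost after rounding is at most the original cost, and some $\theta$ gives the required solution. □

There are finitely many grid solutions, so the best of them is optimal for (3).

### 2.2 The algorithm and its time complexity

Let $F(h,j)$ be the minimum of $g_1(x_1)+\dots+g_h(x_h)$ over grid points $x_1\le\dots\le x_h\le z_j$. Either $x_h<z_j$ or $x_h=z_j$, and therefore

$$F(h,j)=\min\{F(h,j-1),\ F(h-1,j)+g_h(z_j)\}, \tag{4}$$

with $F(0,j)=0$ and $F(h,0)=\infty$ for $h,j\ge1$. The optimal value is $F(N,K)$. This gives the following deterministic algorithm.

**Algorithm TABLE**

**Step 1** Build the grid by merging the $N$ sorted lists of breakpoints one at a time.

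**Step 2** For $h=1,\dots,N$, scan the grid together with the pieces of $g_h$, and compute $g_h(z_j)$ and $F(h,j)$ for $j=1,\dots,K$.

**Step 3** Let $(h,j):=(N,K)$, and repeat the following until $h=0$. If $F(h,j)=F(h,j-1)$, decrease $j$ by one. Otherwise output $s_h:=z_j+\omega_h$ and decrease $h$ by one.

Steps 1 and 2 each make $N$ scans of length $O(\delta_k)$. Step 3 retraces (4) in at most $N+K$ iterations. The total time is $O(n_k\delta_k)$, which proves Theorem 1.1. □

**Remark:** The output also obeys the earliest-time rule by which Ibaraki et al. break ties. Step 3 minimizes $(x_N,\dots,x_1)$ lexicographically among optimal grid solutions. If Lemma 2.1 is applied to an optimal solution, every outcome of positive probability is optimal, including the one that rounds all coordinates down. Hence the output is lexicographically least among all optimal solutions.

## 3 Evaluation of solutions in the neighborhoods

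In this section, we prove Theorem 1.2. A move changes the offsets $\omega_h$, and with them the grid, so the stored data must now be functions of time.

### 3.1 The running minimum

We consider lower semicontinuous functions $g:\mathbb R\to[0,\infty]$, and regard the constant $\infty$ as linear. A *list* for $g$ is a left-to-right partition of $\mathbb R$ into finitely many intervals, called *pieces*, each with a linear formula for $g$, such that

$$\text{every piece is a single point or has no largest element.} \tag{5}$$

The breakpoints of $p_i$ and the remaining open intervals form a list with fewer than $2\delta^{(i)}$ pieces. The same holds for $t\mapsto p_i(-t)$. Intersection preserves (5), so merging two lists with $K$ and $K'$ pieces gives, in linear time, a list for the sum with fewer than $K+K'$ pieces.

**Lemma 3.1** If $g$ has a list with $K$ pieces, then $\bar g(t)=\min_{s\le t}g(s)$ is lower semicontinuous and has a list with at most $K$ pieces. This list can be computed in $O(K)$ time.

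**Proof:** Let $r(t)$ be the largest minimizer of $g$ on $(-\infty,t]$. It exists because $g$ is lower semicontinuous and, being nonnegative, is nonincreasing on its first piece. For $t<t'$, either $r(t')>t$ or $r(t')=r(t)$, so $r$ is nondecreasing. Hence the preimages $r^{-1}(I)$ of the pieces $I$ partition $\mathbb R$ into at most $K$ intervals.

The function $\bar g=g\circ r$ is linear on each of them. Indeed, let $r(t)\in I$. If $I$ is a point or $g$ is strictly increasing on $I$, then $r(t)$ is the smallest element of $I$, so $\bar g$ is constant on $r^{-1}(I)$. Otherwise $r(t)=t$, since by (5) a minimizer $r(t)<t$ could be moved to the right within $I$. In that case $\bar g$ has the formula of $g$ on $I$.

Next, $\bar g(t+)=\min\{\bar g(t),g(t+)\}=\bar g(t)$. Thus $\bar g$ is right-continuous and nonincreasing, and hence lower semicontinuous. By right-continuity, we may drop the one-point preimages and make the others closed on the left (where finite) and open on the right. They then form a list.

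To compute it, scan the pieces while maintaining the infimum $\mu$ of $g$ over all earlier pieces, initially $\infty$. Let $I'=\{s\in I: g(s)\le\mu\}$. If $s\in I'$, then $r(s)\in I$. If $r(t)\in I$, then $r(t)\in I'$ and $r(t)\le t$. Hence $r^{-1}(I)$ and $I'$ are either both empty or have the same left end, which is found by solving one linear inequality. These left ends and the formulas above determine the list. □

For example, let $g(t)=1-t$ for $t\le0$ and $g(t)=|t-2|$ for $t>0$. Then $g$ has two breakpoints, whereas $\bar g$ has three. Both lists nevertheless have four pieces: the preimages of $(-\infty,0)$, $\{0\}$, $(0,2)$, $[2,\infty)$ are $(-\infty,0)$, $[0,1)$, $[1,2)$, $[2,\infty)$.

### 3.2 Forward and backward functions

The following functions are those of Ibaraki et al. (2005). For a head $P$, let $f_P(t)$ be the infimum of the penalty of its customers when its last vertex is served no later than $t$. For a tail $Q$, let $b_Q(t)$ be the infimum of its penalty, including that of the depot, when its first vertex is served no earlier than $t$. For the depot alone, $f_{(0)}(t)$ is $\infty$ if $t<0$ and $0$ otherwise, and $b_{(0)}(t)=\min_{s\ge t}p_0(s)$.

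Let $P$ end with $i$, let $Q$ begin with $j$, and let $v$ be a further customer. Fixing the start time of $v$ in (6) and (7), and that of $i$ in (8), we obtain

$$f_{Pv}(t)=\inf_{s\le t}\{f_P(s-\tau_{iv})+p_v(s)\}, \tag{6}$$

$$b_{vQ}(t)=\inf_{s\ge t}\{p_v(s)+b_Q(s+\tau_{vj})\}, \tag{7}$$

$$p^*(PQ)=\inf_t\{f_P(t)+b_Q(t+\tau_{ij})\}. \tag{8}$$

We call (6) and (7) *extensions* and (8) a *join*. We store $b_Q$ as a list for $t\mapsto b_Q(-t)$, which turns (7) and $b_{(0)}$ into running minima as well.

For a sequence $W$, let $\delta(W)$ be the sum of $\delta^{(v)}$ over its vertices. By Lemma 3.1, an extension by $v$ adds at most $2\delta^{(v)}$ pieces. By induction, the lists for $P$ and $Q$ have at most $2\delta(P)$ and $2\delta(Q)$ pieces. An extension producing $W$ therefore takes $O(\delta(W))$ time. A join takes $O(\delta(PQ))$ time, by merging the two partitions and taking the infimum of a linear function on each part.

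**Remark:** This argument does not use Section 2, and it proves Theorem 1.1 a second time. Apply (6) along the route, treating the return to the depot as a last customer, and retrace the minimizers with one scan per vertex. Thus Lemma 3.1 alone suffices for both theorems.

### 3.3 The search order

Preprocessing stores $f_P$ and $b_Q$ for all heads and tails of route $k$, together with $p^*(\sigma_k)$. This takes $O(n_k\delta_k)$ time and space. It remains to order the search so that each move or arc needs $O(1)$ extensions and joins, since each of these costs $O(\sum_{k\in M'}\delta_k)$.

**2-opt\*.** Two joins of stored functions suffice.

**Cross exchange.** Fix $P$ and $P'$, and increase $|S|$ and $|S'|$ from zero in two nested loops. At each step, each of $f_{P'S}$ and $f_{PS'}$ is stored, is unchanged, or results from one extension. Join them with the stored $b_{Q'}$ and $b_Q$, respectively.

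**Improvement graph.** Fix $P$, $Q$ and the starting position of $S$, and increase $|S|$ from zero. Each step extends $f_{PS}$ and $b_{S^{\rm R}Q}$ once. Join them with the stored $b_Q$ and $f_P$, respectively.

**Intra-route moves.** Denote a forward move by $(a,c,e)$, where $S$ occupies positions $a,\dots,c$ and $T$ occupies positions $c+1,\dots,e$. We join the head $PT$ with the tail $SQ$ or $S^{\rm R}Q$. Each of these needs one extension:

- $PT$ extends the head of move $(a,c,e-1)$, or the stored head $P$ if $|T|=1$;
- $SQ$ extends the tail of the normal move $(a+1,c,e)$, or the stored tail $Q$ if $|S|=1$;
- $S^{\rm R}Q$ extends the tail of the reverse move $(a,c-1,e)$, or the stored tail $Q$ if $|S|=1$.

All the moves referred to lie in the ranges of Section 1. Let the outer loop fix $c$ for normal moves and $a$ for reverse moves. Let the middle loop increase $e$, and the inner loop increase $|S|$. Every required function is then available from the current or the preceding value of $e$, so only $O(n_k)$ additional functions are kept. Backward moves are handled by exchanging the roles of heads and tails.

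The total space is $O(\sum_k n_k\delta_k)=O(n\delta)$. This proves Theorem 1.2. □

**Remark:** Ibaraki et al. impose $|S|+|T|\le L^{\rm intra}_{\rm ins}+1$ on reverse moves in their algorithm, but not in their verbal definition of the neighborhood. If $L^{\rm intra}_{\rm path}=O(L^{\rm intra}_{\rm ins})$ (their values are 3 and 30), the larger neighborhood has the same bound on average per move. To see this, run the search with $L^{\rm intra}_{\rm ins}+L^{\rm intra}_{\rm path}-1$ in place of $L^{\rm intra}_{\rm ins}$. For fixed $|S|$, the number of moves is nonincreasing in $|T|$, so the total grows by only a constant factor. We make no claim about the larger neighborhood for other parameter values.

## 4 Conclusion

We proved the two time bounds of Ibaraki et al. (2005) under their assumptions on the penalties. The $O(n_k\delta_k)$ bound follows from one rounding inequality and recursion (4). The linear bound for each move in their search follows, within their forward and backward scheme, from taking preimages of pieces under the last-minimizer map. The bounds themselves are unchanged.
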